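\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{On ergodicity and phase transition\\ for weakly coupled networks of reliability systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A system of several dependent repairable elements is placed at each vertex of a graph of bounded degree. The intensities of failure and repair are bounded, are at least $\gamma/(1+x)$ at age $x$, and depend weakly on the neighbouring systems. Let balls of radius $n$ have at most $\exp(n^{\beta+o(1)})$ vertices. If $\gamma>2^\beta$ or $\gamma\ge2$, then the stationary distribution is shown to be unique for all sufficiently weak couplings. From bounded initial ages, local distributions converge to it at the optimal rate $t^{1-\gamma}$. The constant $2^\beta$ is best possible for $0<\beta\le\log_2\varphi$, where $\varphi$ is the golden ratio: on a suitable tree, for $1<\gamma<2^\beta$ there are arbitrarily weak, spatially inhomogeneous couplings with two stationary distributions. For two-element systems such couplings also exist for $1<\gamma<\varphi^{\beta}$ on every graph all of whose balls have at least $\exp(n^{\beta-o(1)})$ vertices.
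\end{abstract}

\section{Introduction}
We study networks built from the warm reserve system of Veretennikov \cite{V}. That system has two elements, which alternate between work and repair. Their intensities are arbitrary measurable functions of the whole state lying between $\gamma/(1+x)$ and $\Gamma$, where $x$ is the time since the last switch of the element. In \cite{V} a unique stationary regime was obtained for $\gamma>2$, and the rate of convergence was left for later work. Zverkina had treated intensities bounded away from zero \cite{Z1}. She later gave polynomial rates for finitely many dependent components under a second moment condition \cite{Z2}; see also \cite{Z3}. These arguments wait until all components are young at the same time. Hence their constants deteriorate as the system grows, and they do not apply to an infinite one.

We ask whether a large network has a single stationary regime, reached at a rate independent of its size, when the systems interact only weakly with their neighbours. For Markov spin systems with rates bounded away from zero the positive answer is classical \cite[Chapter I]{Liggett}. For ageing elements the answer turns out to depend on the volume growth of the network. Suppose that balls of radius $n$ have about $\exp(n^\beta)$ vertices. Theorem \ref{T1} gives the positive answer if $\gamma>2^\beta$ or $\gamma\ge2$. On $\mathbb Z^d$ this is the condition $\gamma>1$, which is needed even for one element. Theorem \ref{T2} shows that $2^\beta$ cannot be lowered as long as $2^\beta\le\varphi:=(1+\sqrt5)/2$. It also shows that for two-element systems uniqueness can fail on {\em every} graph of this growth if $1<\gamma<\varphi^\beta$. The couplings in these examples are arbitrarily weak and spatially inhomogeneous. For $2^\beta>\varphi$ we do not determine the best constant.

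The closest results known to us concern the contact process with renewal recoveries on $\mathbb Z^d$. It dies out at small infection rates under a second moment condition \cite{FMV}, and even under slightly more than a first moment \cite{FMUV}. For $\beta=0$ our percolation estimate is of the same kind. Its proof is different: we split a path at its longest interval, and this produces the constant $2^\beta$. To pass from percolation to ergodicity we use the ideas of dominated coupling from the past \cite{KM} and of clans of ancestors \cite{FFG}.

Percolation alone does not give non-uniqueness. The model has no absorbing state, and an element cannot record that it has been ``infected'', because its only long memory is its age. We use old elements as logical gates instead, and the golden ratio comes from counting the places where signals may merge. Computing with unreliable components goes back to \cite{vN}. Passing one bit down a sequence of scales with summable errors is in the spirit of \cite{BK}, and a binary hierarchy of scales similar to ours appears in long-range percolation \cite{Biskup}.

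\section{Setting}
Let $G$ be a connected graph of bounded degree, finite or infinite, with distance $d$ and balls $B(v,n)$. Each vertex carries a {\em unit} of $m$ elements. The state of an element $e$ is $(i_e,x_e)\in\{0,1\}\times\mathbb R^+$, where $i_e$ is its {\em mode} (work or repair) and $x_e$ is its {\em age}. The age grows at unit speed, and a {\em switch} takes $(i,x)$ to $(1-i,0)$. We write $Z_v$ for the state of the unit at $v$, and $Z=(Z_v)_{v\in G}$. The model of \cite{V} is one vertex with $m=2$.

\subsection*{Assumptions and notations}
{\it An element $e$ of the unit $v$ switches with intensity}
\begin{equation}\label{A1}
\lambda_e(Z)=\lambda^0_e(Z_v)+\eps\, g_e\big(Z_u,\ u\in B(v,1)\big),
\end{equation}
{\it where $\lambda_e^0$ and $g_e$ are Borel functions such that}
\begin{equation}\label{A2}
\frac{\gamma}{1+x_e}\le\lambda^0_e(Z_v)\le\Gamma,\qquad 0\le g_e\le1 .
\end{equation}
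No continuity, monotonicity or spatial homogeneity is assumed, and the dependence inside a unit may be strong. Let $V(n):=\sup_v|B(v,n)|$. The {\em growth exponent} of $G$ is
\[
\beta:=\inf\{\alpha>0:\ V(n)\le \exp(n^\alpha)\ \mbox{for all large } n\}.
\]
For infinite $G$ the {\em lower growth exponent} is
\[
\beta_*:=\sup\{\alpha\ge0:\ \inf_v|B(v,n)|\ge \exp(n^\alpha)\ \mbox{for all large } n\}.
\]
Then $0\le\beta_*\le\beta\le1$. We denote by ${\cal P}^Z_t$ the distribution at time $t$ given the initial state $Z$. The total variation distance between marginals on a finite set $\Lambda\subset G$ is $\|\cdot\|_\Lambda$. Positive constants $C,c$ may change from line to line.

\subsection*{Measurable intensities and Poisson construction}
Each element $e$ is given three independent Poisson processes. Two of them, $\Pi_{e,0}$ and $\Pi_{e,1}$, have unit intensity on $\mathbb R\times[0,\Gamma]$. At a point $(t,y)\in\Pi_{e,i}$ the element switches if it is in mode $i$ and $y\le\lambda^0_e(Z_v(t-))$. The third process has intensity $\eps$ on $\mathbb R\times[0,1]$, and its points are called {\em inspections}. At an inspection $(t,y)$ the element switches if $y\le g_e(Z(t-))$. Almost surely no two points are simultaneous.

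A unit looks at its neighbours only at inspections. The expected number of sequences of $n$ inspections at decreasing times in $[0,t]$, along paths starting from a given vertex, is at most $(m\eps V(1)t)^n/n!$. So for every initial state these rules have a unique solution, which is the Markov process with intensities (\ref{A1}).

The {\em free age} driven by a unit Poisson process on $\mathbb R\times[0,\Gamma]$ is the process $A$ which grows at unit speed and is reset to $0$ at the points $(t,y)$ with $y\le\gamma/(1+A(t-))$. Two free ages driven by the same points keep their order, and they coincide after the first reset of the larger one. From the initial value $x$,
\begin{equation}\label{surv}
\PP(\mbox{no reset during time } t)=\Big(\frac{1+x}{1+x+t}\Big)^{\gamma}.
\end{equation}
Thus the time $\xi$ between two resets has $\PP(\xi>t)=(1+t)^{-\gamma}$. For $\gamma>1$ there is a stationary free age on the whole line, with $\PP(A(0)>t)=(1+t)^{1-\gamma}$, whose past is independent of the future points. For $\gamma\le1$ there is no stationary distribution.

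\section{Ergodicity of the network}

\begin{theorem}\label{T1}
Let $\gamma>2^\beta$ or $\gamma\ge2$. There exist $\eps_0>0$ and $C$, depending only on $\gamma,\Gamma,m$ and $V(\cdot)$, such that the following holds for every network satisfying (\ref{A1})--(\ref{A2}) with $\eps\le\eps_0$.

\medskip
1. There is exactly one stationary distribution $\pi$, and $\|{\cal P}^Z_t-\pi\|_\Lambda\to0$ as $t\to\infty$ for every $Z$ and every finite $\Lambda$.

\medskip
2. If all ages in $Z$ are at most $X$, then for all $t\ge0$ and all finite $\Lambda$,
\begin{equation}\label{rate}
\|{\cal P}^Z_t-\pi\|_\Lambda\le C|\Lambda|\Big(\frac{1+X}{1+t}\Big)^{\gamma-1}.
\end{equation}
\end{theorem}

\begin{remark}
The proof uses only the inequality $|B(v,n)|\le V(n)$, so the same $\eps_0$ and $C$ serve for all subgraphs of $G$. The order $t^{1-\gamma}$ is optimal. Indeed, for independent free ages started from $0$, the event $\{x_e>t\}$ has probability $0$ at time $t$ and probability $(1+t)^{1-\gamma}$ under $\pi$.
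\end{remark}

\noindent
{\bf Proof.} We may assume $\eps\le1$. No constant below depends on $\eps$.

\medskip
\noindent
{\bf 1. Cuts.} Let $A_{e,i}$ be independent stationary free ages driven by the $\Pi_{e,i}$. We call them {\em envelopes}. An element is {\em dominated} at time $t$ if $x_e(t)\le A_{e,i_e(t)}(t)$. This holds just after each switch. Once it holds, it holds forever, because by (\ref{A2}) a point which resets $A_{e,i}$ also switches a dominated element in mode $i$.

Fix $K\ge1$ with $2\gamma\,\EE\,\xi1(\xi>K)\le1/(16m)$.

\begin{definition}
An integer $n$ is a cut at the vertex $v$ if:

(a) all $2m$ envelopes of the unit $v$ are at most $K$ at time $n-1$;

(b) during $(n-1,n]$ the unit has no inspection, and for each of its elements $\Pi_{e,0}$ and $\Pi_{e,1}$ have exactly one point each, in this order, both of height at most $\gamma/(K+2)$.
\end{definition}

Let $n$ be a cut, and let the elements of the unit be dominated at time $n-1$. After the point of $\Pi_{e,0}$ the element $e$ is in mode $1$, and the point of $\Pi_{e,1}$ takes it to $(0,0)$. Therefore $Z_v(n)$ is a function of these points only. This {\em prescribed state} is dominated. Also, all envelopes of the unit are at most $1$ at time $n$.

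For an integer $a$, restart the envelopes of $v$ at time $a$ from the value $1$. Let $E(v,a,t)$ be the event that the restarted envelopes give no cut in $(a,a+t)$. It depends only on the points at $v$ in $(a,a+t]$, and it decreases in $t$. By monotonicity, if $a<b$ are consecutive true cuts, then $E(v,a,b-a)$ occurs. We claim that
\begin{equation}\label{gap}
\PP(E(v,a,t))\le Ct^{-\gamma}.
\end{equation}

Take $a=0$, let $\tau\ge1$ be the first cut of the restarted envelopes, and put $f(t)=\PP(\tau>t)$ for integer $t$. Condition (b) is independent of the past and has probability at least some $p_0>0$. So the probability that $\tau>t$ while (a) holds for at least $t/2$ of the integers $1,\ldots,t$ is at most $(1-p_0)^{t/2}$. Otherwise some envelope exceeds $K$ at more than $t/(4m)$ integer times in $[0,t)$. Fix this envelope, a number $\gamma_1\in(1,\gamma\wedge2)$, and a small $\delta>0$.

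Given the past, the expected number of resets in $(n,n+1]$ is at most $\gamma$. By (\ref{surv}), the probability that $\tau>t$ and that some sojourn of the envelope begun in $[0,t)$ lasts longer than $\delta t$ is therefore at most
\[
C(\delta t)^{-\gamma}\Big(1+\sum_{n<t}f(n)\Big).
\]
The probability of more than $2\gamma t$ resets in $[0,t]$ is exponentially small. In the remaining case the successive times $\xi_k$ between resets satisfy
\[
\delta t+1+\sum_{k\le2\gamma t}\xi_k1(K<\xi_k\le\delta t)>\frac t{4m}.
\]
For small $\delta$ and large $t$ the sum then exceeds its mean by at least $x=t/(8m)$. Its terms are at most $y=\delta t$, and its variance is $\sigma^2\le Ct^{3-\gamma_1}$. Bennett's inequality \cite{Bennett} bounds the probability of this by
\[
\Big(\frac{e\sigma^2}{xy}\Big)^{x/y}\le\big(C\delta^{-1}t^{1-\gamma_1}\big)^{1/(8m\delta)},
\]
which is $O(t^{-\gamma})$ once $\delta$ is small enough. Altogether $f(t)\le Ct^{-\gamma}F(t)$, where $F(t)=1+\sum_{n<t}f(n)$. Since $F(t+1)\le(1+Ct^{-\gamma})F(t)$, the function $F$ is bounded, and (\ref{gap}) follows.

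In particular, the restarted envelopes give infinitely many cuts, and they eventually coincide with the true ones. So the true cuts are unbounded above and, by stationarity, also below.

\medskip
\noindent
{\bf 2. Chains.} A {\em segment} is a set $\{v\}\times(a,b]$ with integers $a<b$. It is {\em open} if $E(v,a,b-a)$ occurs and the unit $v$ has an inspection in $(a,b]$. Below, $\ell$ runs over $1,2,4,\ldots$, and the {\em size} of a segment is the least $\ell\ge b-a$. By (\ref{gap}), the probability that an open segment of size $\ell$ starts at a given $(v,a)$ is at most
\[
p(\ell):=\min(C\ell^{-\gamma},\,m\eps\ell).
\]
A {\em chain} is a sequence of pairwise disjoint open segments in which consecutive segments lie at adjacent vertices and overlap in time.

The Poisson configurations in the sets $\{v\}\times(n,n+1]$ are independent coordinates. Events {\em occur disjointly} if they are forced by pairwise disjoint sets of coordinates. By the van den Berg--Kesten--Reimer inequality, the probability of disjoint occurrence is at most the product of the probabilities; see \cite{Reimer}, and \cite{AGH} for non-discrete coordinates and several events. We apply it to events depending on finitely many coordinates and to increasing limits of such events.

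An {\em $\ell$-box} is a set $\{v\}\times(k\ell,(k+1)\ell]$ with integer $k$. For $\ell$-boxes $B,B'$ and $N\ge1$, write $B\to_NB'$ if there is a chain of $N$ segments of sizes at most $\ell$ whose first segment meets $B$ and whose last segment meets $B'$. Let $B\to_0B'$ mean $B=B'$. Put
\[
Q_N(\ell):=\sup_B\sum_{B'}\PP(B\to_NB'),\qquad q_N:=\sup_\ell\frac{Q_N(\ell)}{\ell}.
\]
Then $q_0=1$. Counting the possible boxes $B'$, we get
\begin{equation}\label{W}
Q_N(\ell)\le\min(\ell q_N,W_N),\qquad W_N:=(2N+1)V(N).
\end{equation}
For $N\ge1$ define $Q^*_N(\ell)$ in the same way, but require that the largest size in the chain equal $\ell$. Each $\ell$-box consists of two $\ell/2$-boxes, so
\begin{equation}\label{Q1}
Q_N(\ell)\le2Q_N(\ell/2)+Q^*_N(\ell),\qquad Q_N(1/2):=0.
\end{equation}

Suppose that the segment number $k+1$ of a chain from $B$ to $B'$ has size $\ell$, and that it starts in the box $B_0$. Call two boxes close if their vertices are within distance $1$ and their time indices differ by at most $1$. There are boxes $B_1,B_2$ close to $B_0$ such that the three events
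\[
\{B\to_kB_1\},\qquad\{\mbox{an open segment of size $\ell$ starts in }B_0\},\qquad\{B_2\to_{N-1-k}B'\}
\]
occur disjointly. A box is close to at most $3V(1)$ boxes. Summing over $B'$, $B_2$, $B_0$ and $B_1$, in this order, we obtain
\begin{equation}\label{Q2}
Q^*_N(\ell)\le C\,\ell p(\ell)\sum_{k=0}^{N-1}Q_k(\ell)\,Q_{N-1-k}(\ell).
\end{equation}
By (\ref{Q1}), $q_N\le\sum_\ell Q^*_N(\ell)/\ell$. We use the volume bound in (\ref{W}) only for the shorter of the two parts of the chain. This gives the main recursion
\begin{equation}\label{rec}
q_N\le C\sum_{0\le k\le(N-1)/2}q_{N-1-k}\sum_\ell\ell p(\ell)\min(\ell q_k,W_k).
\end{equation}

\medskip
\noindent
{\bf 3. Solution of the recursion.} We shall choose a decreasing sequence $\kappa_N$ with $\kappa_0=1$ and numbers $D_k$ such that
\begin{equation}\label{kap}
\frac{\kappa_{N-1-k}}{\kappa_N}\le D_k\quad\mbox{for }k\le\frac{N-1}2,
\qquad\quad
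\sum_{k\ge0}D_k\sum_\ell\ell^{1-\gamma}\min(\ell\kappa_k,W_k)<\infty .
\end{equation}

If $2^\beta<\gamma<2$, fix $\alpha\in(\beta,\log_2\gamma)$ and take $\kappa_N=\exp(-N^\alpha)$. For $k\le n$, concavity gives
\[
(n+k+1)^\alpha\le1+n^\alpha+(2^\alpha-1)k^\alpha,
\]
so we may take $D_k=e\,\kappa_k^{1-2^\alpha}$. The inner sum in (\ref{kap}) is at most $CW_k\kappa_k^{\gamma-1}$. The series $\sum_kW_k\kappa_k^{\gamma-2^\alpha}$ converges, because $\gamma>2^\alpha$ and $\alpha>\beta$.

If $\gamma\ge2$, take $\kappa_N=e^{-LN}(1+N)^{-3}$ and $D_k=8e^{L(k+1)}$, with a large constant $L$ specified below. Since $V(k)\le V(1)^k$, the inner sum is at most
\[
\sum_\ell\min(\kappa_k,W_k/\ell)\le C\kappa_k\big(1+\ln(W_k/\kappa_k)\big)\le C(1+k)\kappa_k,
\]
and (\ref{kap}) holds again.

In both cases, if $q_n\le\kappa_n$ for all $n<N$, then (\ref{rec}) yields
\[
\frac{q_N}{\kappa_N}\le C\sum_{k\ge0}D_k\sum_\ell\ell p(\ell)\min(\ell\kappa_k,W_k).
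\]
The right side does not depend on $N$, and it tends to $0$ as $\eps\to0$ by dominated convergence. Choose $\eps_0$ so that it is at most $1$ for $\eps\le\eps_0$. Then $q_N\le\kappa_N$ for all $N$, by induction.

Let $h_N$ be the supremum over $(v,t)$ of the probability that $(v,t)$ lies in the first segment of a chain of $N$ segments, and let $h_0=1$. Put $\theta=\min(\gamma-1,1)/2$. One of the numbers $k$ and $N-1-k$ is at least $\lfloor N/2\rfloor$, so by (\ref{W}) and (\ref{Q2}),
\[
h_N\le\sum_\ell Q_N^*(\ell)\le CNW_N\sum_\ell\ell^{1-\gamma}\min(\ell\kappa_{\lfloor N/2\rfloor},W_N)\le CNW_N^2\,\kappa_{\lfloor N/2\rfloor}^{\theta}.
\]
Consequently, with $L$ large enough in the case $\gamma\ge2$,
\begin{equation}\label{h}
\sum_{N\ge0}(N+1)^{2\gamma}\,V(N+1)\,h_N^{1/\gamma}\le C .
\end{equation}

\medskip
\noindent
{\bf 4. The stationary solution.} A {\em cell} is a segment between two consecutive cuts at a vertex. The {\em parents} of a cell at $v$ are the cells containing the points $(u,s)$, where $u$ is adjacent to $v$ and $s$ is the time of an inspection in the given cell. The {\em clan} of $(v,t)$ consists of the cell containing $(v,t)$, its parents, their parents, and so on.

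A cell with a parent is open. So every cell of the clan ends a sequence $c_1,\ldots,c_n$ of distinct cells, each a parent of the previous one, in which $(v,t)\in c_1$ and $c_1,\ldots,c_{n-1}$ is a chain. Each cell has finitely many parents and $h_N\to0$. Hence all clans are almost surely finite. Moreover,
\begin{equation}\label{space}
\PP(\mbox{the clan of $(v,t)$ has a cell at the vertex }u)\le h_{d(u,v)} .
\end{equation}

Let $t-T$ be the earliest starting time of a cell in the clan. We claim that
\begin{equation}\label{time}
\PP(T>s)\le Cs^{1-\gamma},\qquad s\ge1.
\end{equation}
If $T>s$, then some sequence as above has total length greater than $s$. Let $c_k$ be its first cell of length greater than $s/(2k^2)$; it exists since $\sum_k 1/(2k^2)<1$. This cell lies at a vertex $u\in B(v,k)$ and meets the time interval $[t-s,t+s]$. If it starts at time $a$, then $a\le t+s$, and the event $E\big(u,a,\max(s/(2k^2),\,t-s-a)\big)$ occurs disjointly from the existence of a chain of $k-1$ segments from $(v,t)$. We sum (\ref{gap}) separately over $a\ge t-2s$ and over $a<t-2s$, and get
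\[
\PP(T>s)\le\sum_{k\ge1}h_{k-1}V(k)\,Ck^{2\gamma}s^{1-\gamma}.
\]
Together with (\ref{h}) this proves (\ref{time}).

Now start each cell from its prescribed state. A clan contains finitely many Poisson points. Processing them in chronological order defines a state $Z^*_v(t)$, and these definitions agree for different $(v,t)$. All elements stay dominated, so each cell ends in the state prescribed for the next one. Hence $Z^*$ is a solution on the whole line. The state $Z^*(t)$ depends only on the envelopes and points up to time $t$, and the construction commutes with integer time shifts. Thus the distribution $\pi$ of $Z^*(0)$ is invariant for the transition kernel over time $1$.

\medskip
\noindent
{\bf 5. Convergence.} Let $Z(t)$ start from $Z$ at time $0$ and use the same Poisson points, and let $t\ge4$. Suppose that $T\le t/2-1$ and that every element at the vertices of the clan of $(v,t)$ has switched by time $t/2$. These elements are dominated from time $t/2$ on. So each cell of the clan starts from its prescribed state, and $Z_v(t)=Z^*_v(t)$.

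By (\ref{surv}), an element of initial age $x_e$ has not switched by time $t/2$ with probability at most $y_e^\gamma$, where $y_e=(1+x_e)/(1+x_e+t/2)$. We use (\ref{space}), (\ref{time}) and the inequality $\min(h,y^\gamma)\le h^{1/\gamma}y^{\gamma-1}$ to obtain
\begin{equation}\label{coup}
\PP(Z_v(t)\ne Z^*_v(t))\le Ct^{1-\gamma}+\sum_{u\in G}\ \sum_{e\ {\rm at}\ u}h_{d(u,v)}^{1/\gamma}\,y_e^{\gamma-1}.
\end{equation}
By (\ref{h}) and dominated convergence this tends to $0$ for every $Z$. It follows that $\pi$ is the only distribution invariant over time $1$. The distribution of $Z^*(s)$ has this invariance for every $s$, so it equals $\pi$. Thus $\pi$ is stationary, and the first statement is proved. The second follows by summing (\ref{coup}) over $v\in\Lambda$; for $t<4$ it is trivial. \hfill$\Box$

\section{Non-uniqueness under arbitrarily weak coupling}

\begin{theorem}\label{T2}
1. (Sharpness of $2^\beta$) For each $\beta\in(0,\log_2\varphi]$ there is a tree with degrees at most $3$ and growth exponent $\beta$ which has the following property. For all $\gamma\in(1,2^\beta)$, $\Gamma\ge\gamma$, $m\ge1$ and $\eps>0$, some network on this tree satisfying (\ref{A1})--(\ref{A2}) has at least two stationary distributions.

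\medskip
2. (Any graph) Let $G$ be any infinite connected graph of bounded degree with $\beta_*>0$. For all $\gamma\in(1,\varphi^{\beta_*})$, $\Gamma\ge\gamma$, $m\ge2$ and $\eps>0$, some network on $G$ satisfying (\ref{A1})--(\ref{A2}) has at least two stationary distributions.
\end{theorem}

\noindent
{\bf Proof.} In both parts $1<\gamma<2$. We may assume $\eps\le1$. Constants may now depend on $\eps$.

\medskip
\noindent
{\bf 1. The networks.} Each element $e$ is given a threshold. It is {\em old} when its age exceeds the threshold, and {\em young} otherwise. It is also given a sign and a set of {\em inputs}, which are other elements of the same unit or of adjacent units. An element of sign $+$ is {\em stressed} when some input is old. An element of sign $-$ is stressed when no input is old. Its intensity is
\[
\lambda_e=\frac\gamma{1+x_e}+\eps\,1(e\mbox{ is stressed}).
\]
Elements not mentioned below have sign $+$ and no inputs. Clearly (\ref{A1})--(\ref{A2}) hold.

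The ages form a Markov process by themselves. The product of any of its stationary distributions with independent uniform modes is stationary for the network. So we disregard the modes. We drive each element by one Poisson process, with stationary free age $A_e$, and by inspections of rate $\eps$.

A {\em hit} is an inspection at which the element is stressed. The age $x_e$ behaves as a free age, except that it is also reset at hits. Any set of hits determines an age $x_e\le A_e$ on the whole line, because $x_e$ vanishes at the resets of $A_e$. A larger set of hits gives a smaller age.

\medskip
\noindent
{\bf 2. Time scales.} Call $[s,t]$ a {\em void} of $e$ if the free age started from $0$ at time $s$ has no reset in $(s,t]$. If $e$ is not hit during this void, then $x_e(t')\ge t'-s$ for all $t'\in[s,t]$.

Let $\ell\ge1$. By Wald's identity, a free age started from $0$ begins a sojourn longer than $3\ell$ after a mean time of at most $(4\ell)^\gamma/(\gamma-1)$. Put $C_1=3+2\cdot4^\gamma/(\gamma-1)$. Then an interval of length $C_1\ell^\gamma$ contains a void of length $3\ell$ with probability at least $1/2$, independently for disjoint intervals. For an integer $M\ge1$ define
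\begin{equation}\label{scales}
\ell_0=2M/\eps,\qquad\ell_{j+1}=4C_1M\ell_j^\gamma .
\end{equation}
Then $\ell_{j+1}\ge12\ell_j$ and $\ln\ell_j\le C\gamma^j\ln(2M)$.

Given $M$ and $r$, call an element {\em regular} in a time interval $J$ if:

\smallskip
(R1) each subinterval of $J$ of length $\ell_0$ contains an inspection;

(R2) for each $j<r$, each subinterval of $J$ of length $\ell_{j+1}/2$ contains a void of length $3\ell_j$.

\smallskip
\noindent
It suffices to find an inspection, or a void, in each interval inside $J$ of a grid with mesh $\ell_0/2$, or $\ell_{j+1}/4$, respectively. Therefore
\begin{equation}\label{reg}
\PP(e\mbox{ is not regular in }J)\le(r+1)\,|J|\,2^{-M}.
\end{equation}

\medskip
\noindent
{\bf 3. Gates.} A gate is a finite rooted tree of elements in which the inputs of each non-leaf element are its children. Elements other than the root and the leaves are called {\em inner}.

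\begin{definition}
An OR-gate of rank $0$ is a root of sign $+$ with one or more leaves as its children. A NOR-gate of rank $0$ is a root of sign $-$ with one leaf as its child. A gate of rank $j$ is also a gate of rank $j+1$ of the same type. The other gates of rank $j+1$ are built from an OR-gate $H$ of rank $j$:

(i) identifying some leaves of $H$ with the roots of NOR-gates of rank $j$ gives an OR-gate;

(ii) if $H$ has only one leaf, identifying it with the root of an OR-gate of rank $j$ gives a NOR-gate.

The identified elements are called relays and receive the threshold $\ell_j$.
\end{definition}

Suppose that the sets of times at which the leaves are old are enlarged. By induction on the rank, the set of hits of each non-leaf element then changes monotonically, in a direction which depends only on the element. It grows for the root of an OR-gate and shrinks for the root of a NOR-gate.

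Say that a gate is {\em on} in a time interval $I$ if one of its leaves is old throughout $I$. Say that it is {\em off} in $I$ if all its leaves are young throughout $I$.

\begin{lemma}\label{gate}
Let the non-leaf elements of a gate of rank $j\le r$ be regular in $J$, and let $I\subset J$ be a closed interval of length at least $\ell_j$. If an OR-gate is on in $I$, its root is hit in $I$. If it is off in $I$, its root is not stressed at the right end of $I$. For a NOR-gate the same holds with ``on'' and ``off'' exchanged.
\end{lemma}

For $j=0$ this follows from (R1). For rank $j+1$ it suffices to take $I=[s,s+\ell_{j+1}]$. Put $I'=[s+\ell_j,s+\ell_{j+1}]$. The induction hypothesis, applied to the gate below a relay, has two consequences.

\smallskip
(F) If this gate is a NOR-gate which is on in $I$, or an OR-gate which is off in $I$, then the relay is not stressed in $I'$. By (R2) it is old throughout the last third of some void of length $3\ell_j$ in $I'$. So $H$ is on in that third, and the root of $H$ is hit.

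(S) If this gate is a NOR-gate which is off in $I$, or an OR-gate which is on in $I$, then the relay is hit in every subinterval of $I$ of length $\ell_j$. So it is young throughout $I'$.

\smallskip
Consider case (i). If the gate is on, the old leaf is either a leaf of $H$ or lies below a relay to which (F) applies. Either way the root is hit. If the gate is off, (S) applies to all the identified leaves of $H$. Then $H$ is off in $I'$, and the root is not stressed at the right end. In case (ii), (F) applies when the gate is off. When it is on, (S) shows that $H$ is off in $I'$. This proves the lemma.

\medskip
\noindent
{\bf 4. Which trees are gates.} Define subsets of $\{0,\ldots,2^j-1\}$ by
\begin{equation}\label{S}
S_0=\{0\},\quad S_0'=\emptyset,\qquad S_{j+1}=S_j\cup(2^j+S_j'),\qquad S'_{j+1}=2^j+S_j .
\end{equation}
The numbers $f_j=|S_j|$ satisfy $f_0=f_1=1$ and $f_{j+1}=f_j+f_{j-1}$, so $f_j\ge\varphi^{j-1}$. Let $S=\bigcup_jS_j$; then $S\cap[0,2^j)=S_j$. A vertex of a rooted tree {\em branches} if it has two or more children.

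\begin{lemma}\label{shape}
Take a finite rooted tree of height between $1$ and $2^j$ which branches only at depths in $S_j$ (respectively, $S_j'$). Replace each edge by a path of between $1$ and $2^i$ edges. The result can be made an OR-gate (respectively, a NOR-gate) of rank $i+j+1$.
\end{lemma}

Indeed, repeated halving shows that a path of at most $2^i$ edges can be made a gate of rank $i$ of either type. Attaching NOR-paths to a star settles the case $j=0$. To pass from $j$ to $j+1$, split the original tree at depth $2^j$. If the branching depths lie in $S_{j+1}$, then those of the top part lie in $S_j$, those of each lower part lie in $S_j'$, and we use (i). If they lie in $S'_{j+1}$, then the top part is a path. If there is a lower part, its branching depths lie in $S_j$, and we use (ii). If there is none, the induction hypothesis applies directly. The lemma follows.

\medskip
\noindent
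{\bf 5. Cascades.} Let $\Sigma_n$, $n\ge n_0$, be disjoint finite non-empty sets of elements, and let $r_n$ be strictly increasing positive integers. Suppose that each element of $\Sigma_n$ is the root of an OR-gate of rank $r_n$ with at least $N_n$ leaves, all in $\Sigma_{n+1}$. These gates form the {\em generation} $n$, and they use the scales (\ref{scales}) with $M=4^{r_n}$. The elements of $\Sigma_n$ receive the threshold $K_n:=\ell_{r_n}$, computed with the same $M$.

Inner elements must lie outside all the sets $\Sigma_k$ and belong to one generation only. Gates of the same generation may share an inner element if they give it the same inputs, sign and threshold. We call such a network a {\em cascade}.

\begin{lemma}\label{cascade}
Suppose that the generation $n$ has at most $\exp(C2^{r_n})$ non-leaf elements, and that
\begin{equation}\label{gain}
\frac{\ln N_n}{r_{n+1}\gamma^{r_{n+1}}}\to\infty .
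\end{equation}
Then the cascade has at least two stationary distributions.
\end{lemma}

We have $K_{n+1}\ge12K_n$ and $\ln K_n\le Cr_n\gamma^{r_n}$. Let $\Omega_n$ be the event that all non-leaf elements of the generation $n$ are regular in $J_n=[-3K_n,0]$ (with $r=r_n$), and that each gate of this generation has a leaf for which $[-2K_{n+1},0]$ is a void. By (\ref{surv}), (\ref{reg}) and the independence of the Poisson processes of different leaves,
\[
\PP(\Omega_n^c)\le e^{C2^{r_n}}\Big(3(r_n+1)K_n2^{-4^{r_n}}+\exp\big(-N_n(3K_{n+1})^{-\gamma}\big)\Big).
\]
By (\ref{gain}), $N_n(3K_{n+1})^{-\gamma}\ge4^{r_n}$ for large $n$. So these probabilities are summable. Fix $n_1$ such that $\Omega:=\bigcap_{n\ge n_1}\Omega_n$ has probability at least $3/4$.

Say that $\Sigma_n$ is {\em suppressed} if all its elements are young throughout $[-2K_n,0]$. Say that it is {\em undisturbed} if none of them is hit in this interval. On $\Omega_n$,
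\begin{equation}\label{alt}
\begin{array}{l}
\Sigma_{n+1}\mbox{ suppressed}\ \Longrightarrow\ \Sigma_n\mbox{ undisturbed},\\[2pt]
\Sigma_{n+1}\mbox{ undisturbed}\ \Longrightarrow\ \Sigma_n\mbox{ suppressed}.
\end{array}
\end{equation}
In the first case all gates of the generation $n$ are off in $J_n$, and Lemma \ref{gate} applies. In the second case the leaf with the void has age at least $2K_{n+1}-3K_n>K_{n+1}$ throughout $J_n$. So every gate is on in $J_n$, and its root is hit in every subinterval of $J_n$ of length $K_n$.

Let $X^{(k)}$ be the family of ages obtained by treating the elements of $\Sigma_k$ as young at all times. This determines successively the hits and ages of all non-leaf elements of the generations $n<k$, on the whole line. In $X^{(k+2)}$, the sets of times at which the elements of $\Sigma_k$ are old contain the empty sets used in $X^{(k)}$. Each generation reverses the inclusion of such sets. By the monotonicity in step 3, the set of hits of any fixed element is therefore monotone along even $k$, and also along odd $k$.

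An age at a given time depends only on the finitely many inspections since the last reset of $A_e$. So it is eventually constant along each of the two subsequences, and both limits obey the rules of the network. Each limit commutes with time shifts, and its value at time $t$ is independent of the later Poisson points. Hence both limits are stationary versions of the Markov process.

On $\Omega$, by (\ref{alt}), the set $\Sigma_{n_1+1}$ is suppressed in one limit and undisturbed in the other. In the latter one of its elements is old at time $0$, because of the void in $\Omega_{n_1}$. So the event that some element of $\Sigma_{n_1+1}$ is old has probability at most $1/4$ under one stationary distribution and at least $3/4$ under the other. The lemma is proved.

\medskip
\noindent
{\bf 6. Proof of the first statement.} Let $\psi=2^\beta\in(1,\varphi]$. Define $R_j\subset S_j$ and $R'_j\subset S'_j$ by the recursion (\ref{S}) with one change: put $R_{j+1}=R_j$ whenever $|R_j|>\psi^j$. Since $\psi^2\le\psi+1$, induction gives
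\[
\psi^{j-1}\le|R_j|\le2\psi^j .
\]
Consider the rooted tree in which a vertex has two children if its depth lies in the set $Y=\bigcup_{n\ge0}(2^n+R_n)$, and one child otherwise.

For $i\le n$, a dyadic interval of length $2^i$ meets $R_n$ in a translate of $R_i$, in a translate of $R_i'$, or not at all. Hence any interval of length $2^i$ contains at most $C\psi^i$ points of $Y$. A ball of radius $2^i$ lies within $2^{i+1}$ levels below a single vertex, so $V(2^i)\le(2^{i+1}+1)2^{C\psi^i}$. Also $V(2^i)\ge2^{|R_i|}$. Thus the growth exponent of the tree equals $\beta$.

Use one element of each unit, and let $\Sigma_n$ consist of those at depth $2^n$. By Lemma \ref{shape}, the $2^n$ levels below any of them form an OR-gate of rank $r_n=n+1$ with $N_n=2^{|R_n|}$ leaves. The generation $n$ has at most $\exp(C2^n)$ elements, and (\ref{gain}) holds because $\gamma<\psi$. Lemma \ref{cascade} gives the first statement.

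\medskip
\noindent
{\bf 7. Proof of the second statement.} Fix $\alpha\in(0,\beta_*)$ with $\gamma<\varphi^\alpha$, and a geodesic ray $\rho(0),\rho(1),\ldots$ in $G$. For large $n$ put
\[
L_n=2^{10n},\qquad B_n=B(\rho(100L_n),L_n),\qquad o_n=\rho(200L_n).
\]
Let $F_n$ be a shortest-path tree, rooted at $o_{n-1}$, of the subgraph induced by $B_n$ and the part of the ray from $o_{n-1}$ to the centre of $B_n$. Define $F'_n$ in the same way with $o_n$ in place of $o_{n-1}$. We realize the trees $F_n$ on the first elements of the units, and the trees $F_n'$ on the second elements. Comparing distances from $\rho(0)$, we see that no two of these trees share an element. The heights of $F_n$ and $F'_n$ are at most $101L_n$. The tree $F_n$ begins with a path of at least $98L_n$ edges without branching, and all its vertices beyond this path lie in $B_n$.

First we find a binary tree in $F_n$. Define the order of a vertex as the largest height of a subdivided complete binary tree rooted at it or at one of its descendants. At most one child of a vertex has the same order as the vertex, and the others have smaller order. If the root has order $h$, a path from the root is determined by its length and by the at most $h$ steps at which the order drops. Therefore
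\[
\exp(L_n^\alpha)\le|F_n|\le(101L_n+1)\big(101L_nV(1)+1\big)^h.
\]
After decreasing $h$, we get in $F_n$ a subdivided complete binary tree of height $h=2^j$ with $cL_n^\alpha/n\le h\le L_n$. Put $2^i=128L_n/h$. Divide each of its subdivided edges into as few {\em pieces} of at most $2^i$ edges as possible. Every path from its top to a leaf then has fewer than $2h$ pieces.

Next we prune this tree. Let $s$ be uniform on $\{h,\ldots,8h-1\}$. A branching vertex lying $k$ pieces below the top is called {\em allowed} if $s+k\in S$. The range of $s+k$ contains all integers of $[4h,8h)$, and $S$ has $f_{j+1}\ge\varphi^j$ points there. So each branching vertex is allowed with probability at least $\varphi^j/(7h)$. At every branching vertex which is not allowed, delete one of the two branches by an independent fair coin. Given $s$, a leaf with $U$ allowed ancestors survives with probability $2^{U-h}$. There are $2^h$ leaves, and $\EE U\ge\varphi^j/7$ for each of them. By Jensen's inequality, some outcome leaves at least $2^{\varphi^j/7}$ of them.

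Fix this outcome, including $s$. Let $\Sigma_n$ be a largest set of surviving leaves whose vertices have the same depth in $F'_n$. Keep only the paths leading to $\Sigma_n$. Since $\varphi^j=h^{\log_2\varphi}$, for large $n$ we have
\begin{equation}\label{leaves}
\ln|\Sigma_n|\ge\frac{\ln2}{7}\,\varphi^j-\ln(101L_n+1)\ge c\,\varphi^{10\alpha n}/n .
\end{equation}

Finally we join each $w\in\Sigma_{n-1}$ to the top of this pruned tree by a {\em stem}. The stem goes from $w$ to the second element of the same unit, then along $F'_{n-1}$ to $o_{n-1}$, then to the first element at $o_{n-1}$, and then down $F_n$. Its length does not depend on $w$ and lies between $98L_n$ and $102L_n$. So it can be divided into exactly $s$ non-empty pieces of at most $2^i$ edges.

Counted in pieces, the resulting tree with root $w$ has height at most $10h\le2^{j+4}$ and branches only at depths in $S$. By Lemma \ref{shape} it can be made an OR-gate of rank
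\[
r_{n-1}=i+j+5=10n+12,
\]
whose set of leaves is $\Sigma_n$. We use the same signs and thresholds for all $w$. An element common to two stems has the same position and the same input in both, so we obtain a cascade. The generation $n-1$ has at most $\exp(CL_n)$ elements. Condition (\ref{gain}) follows from (\ref{leaves}), because $r_n\gamma^{r_n}\le Cn\gamma^{10n}$ and $\gamma<\varphi^\alpha$. Lemma \ref{cascade} completes the proof. \hfill$\Box$

\subsection*{Note on the critical value}
Take $m=2$, as in \cite{V}, and let $G$ be infinite. Let $\gamma_c(G)$ be the infimum of those $\gamma$ for which, for every $\Gamma\ge\gamma$, there is $\eps>0$ such that all networks (\ref{A1})--(\ref{A2}) on $G$ have exactly one stationary distribution. The two theorems give
\[
\varphi^{\beta_*}\le\gamma_c(G)\le2^{\beta}.
\]
For $0\le\beta\le\log_2\varphi$, the maximum of $\gamma_c$ over the graphs with growth exponent $\beta$ is exactly $2^\beta$. Among graphs with $\beta_*=\beta$, the threshold $\gamma_c=1$ of a single element is preserved if and only if $\beta=0$. For example, $\gamma_c(\mathbb Z^d)=1$. A Cayley graph of the first Grigorchuk group has $\beta_*=\beta\approx0.7674$ by \cite{EZ}, so that $1.44<\gamma_c<1.71$. For a regular tree of degree at least $3$ we have $\varphi\le\gamma_c\le2$. The exact values in the last two examples remain open.

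\end{document}
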